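# Learning Both Sides of a Mobile-Promotion Platform: Tight Regret When Campaign Arrivals Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mobile-promotion platform bids for impressions on an ad exchange to meet the targets of randomly arriving advertising campaigns. Feng et al. (2023) showed how the platform can learn its win curves when it knows the distribution of campaign arrivals. We remove that knowledge: each of the $T$ periods in a season has its own unknown and arbitrary distribution of campaign sizes and end times. When campaigns end in their order of arrival, we show that the minimax regret over $I$ seasons, against the exact dynamic-programming optimum, is
$$\Theta\big(\sqrt{IT}+T\log(I+1)\big).$$
The constants do not depend on $I$, $T$, or the campaign distributions. The same rate holds for arbitrary end times if the expected number of campaigns per season is bounded. The first term is the cost of learning supply and the second is the cost of learning demand. Our main tool is a general theorem on dynamic programs with independent inputs. Under strong convexity and a Lipschitz condition, solving the program with the empirical input distributions achieves a loss of $\epsilon$ per period from $\mathcal O(1/\epsilon)$ sample paths, whatever the horizon, the state space, and the number of possible inputs.

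**Keywords:** *online advertising, minimax regret, empirical dynamic programming, algorithmic stability*

## 1 Introduction

A mobile-promotion platform promises each advertiser a number of impressions by a deadline, and buys those impressions one at a time in auctions. How much it should bid depends on how likely a bid is to win and on how busy the platform expects to become. Feng et al. (2023) study how to learn the first of these while taking the second as known. This paper determines the cost of learning both.

**The Supply Side:** The probability of winning an impression is a parametric function of the bid, called the *win curve*. Data on win curves are plentiful, because every bid produces an observation.

**The Demand Side:** Data on campaigns are scarce. In the test bed of Feng et al. (2023), a season has two million periods and at most two campaigns. One campaign can absorb much of a season's supply, so demand uncertainty does not average out within a season. Their model also allows the campaign distribution to change from period to period. Even with targets capped at $T$, it has on the order of $T^3$ parameters.

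**The Learning Component:** After $n$ seasons, the platform has only $n$ observations from each of $T$ distributions. When $n$ is much smaller than $T$, the campaigns of the next season may all be new to it. We ask whether it can nevertheless bid almost optimally.

**Overview of the Analysis:** We first bound the effect of winning one extra impression on a policy that was optimized for the wrong model. We then prove a general learning theorem that needs only this bound and strong convexity. Finally, we add exploration of the win curves and prove matching lower bounds.

### 1.1 Our Contributions

*A tight rate for learning both sides.* For campaigns that end in their order of arrival, Theorem 2 gives a policy with regret $\mathcal O(\sqrt{IT}+T\log(I+1))$, with no restriction on the number or sizes of the campaigns. For arbitrary end times, the bound is multiplied by $(1+m)^2$, where $m$ is the expected number of campaigns per season. Theorem 3 shows that both terms are necessary, even with at most two campaigns per season. The demand term is the larger one until $I$ is of order $T\log^2T$. At realistic scales, therefore, most of the unavoidable worst-case regret comes from the side that was previously assumed known.

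With a known campaign distribution, Feng et al. (2023) prove a bound of order $K^{2T}\sqrt{IT}$ for a constant $K>1$. They reduce it to $\sqrt{IT}\log^2T$ for one location, an exponential win curve, and campaigns that end in order. Our assumptions on win curves differ from theirs, as Section 2.1 explains.

*A horizon-free fast rate for empirical dynamic programming.* Theorem 1 applies to any finite dynamic program with independent inputs, strongly convex costs, and transitions that are affine in the action. It bounds the loss of the plain plug-in policy in terms of one Lipschitz constant, and it requires no structure on the state space.

The proof starts from the leave-one-out method of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). Their argument uses the fact that deleting one of $n$ observations changes the empirical distribution by $\mathcal O(1/n)$. This fails here: our empirical model is a product of $T$ marginals, and deleting one season can remove almost all of its mass. We show instead that the change in the policy is controlled by the *decrease in the optimistic bias* of the empirical optimal value. The bias is in turn controlled by that change, and the two inequalities give a recursion that determines the rate. For two-stage programs, the monotonicity of this bias appears in Mak et al. (1999).

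### 1.2 Other Related Work

Aseri et al. (2018) study the platform's procurement problem under full information. Alternating exploration with exploitation, and proving lower bounds through an uninformative price, are ideas we take from Broder and Rusmevichientong (2012). Our monotonicity lemma uses $L^\natural$-convexity (Murota 2003) in the way that Zipkin (2008) and Chen et al. (2014) use it for inventory systems.

For general decision processes with observed exogenous inputs, Wan et al. (2024) obtain regret $\tilde\Theta(T\sqrt{rI})$, where $r$ is an effective dimension that can grow with the number of possible inputs. Our demand term has no such dimension and is logarithmic in $I$. The guarantees of Guo et al. (2021) for products of empirical distributions grow with the number of coordinates and their support sizes. Sample sizes that do not grow with the horizon, at the rate $1/\epsilon^2$, are known for classes of inventory policies (Xie et al. 2024) and for welfare-maximizing pricing of one item (Jin et al. 2024).

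Cetin et al. (2025) and Zhang and Jaillet (2025) obtain per-decision complexity independent of the horizon for packing and convex multistage problems. They allow dependent inputs but require a simulator of the true process. Feng, Jiang, and Wang (2026) learn nonstationary resource allocation from one sample per period. Our lower bound shows that one sample per period cannot suffice when a single campaign can be large.

## 2 Campaign Arrivals with an Unknown Distribution

We use the dynamic-arrival model of Feng et al. (2023). There are $I$ seasons of $T$ periods each. Period $t$ proceeds as follows.

1. At most one campaign arrives, with a target number of impressions and an end time in $\{t,\dots,T\}$. We denote it by $\xi_t$ and write $\xi_t=0$ if there is none.
2. An impression arrives from location $l\in\{1,\dots,L\}$ with known probability $q_l>0$, where $\sum_lq_l\le1$.
3. The platform bids $b\in B=[0,b^{\max}]$. With probability $p_l(\gamma_l,b)$, it wins and pays $b$.
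4. Campaigns that end in period $t$ incur a penalty $e$ for each unmet impression.

Any impression can serve any active campaign. We allocate First-End-First-Serve (FEFS), which minimizes the penalty for every sequence of wins. An impression won when no campaign is active is paid for and discarded.

The variables $\xi_t$ are independent across periods and seasons, and independent of the supply side. The law $P_t$ of $\xi_t$ is the same in every season. It has finite support and is otherwise arbitrary. The platform observes campaigns, locations, and whether its bids win. It knows neither $\gamma=(\gamma_1,\dots,\gamma_L)$ nor $P=P_1\otimes\dots\otimes P_T$, nor the support of $P$.

We call $P$ *ordered* if, almost surely, no campaign ends before one that arrived earlier. Examples are campaigns of a common duration and campaigns that run to the end of the season. Let $m(\xi)$ be the number of campaigns in $\xi=(\xi_1,\dots,\xi_T)$, and let $m(P)$ be its mean. Define
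$$\kappa(P)=\begin{cases}0&\text{if }P\text{ is ordered},\\ m(P)&\text{otherwise.}\end{cases}$$

Throughout, the constants $C,C_0,C_1$ and those in $\mathcal O(\cdot)$ depend only on $L$, $(q_l)$, $e$, $B$, and the families of win curves. They never depend on $I$, $T$, $\gamma$, or $P$. The value of $C$ may change from line to line.

### 2.1 Win Curves

The parameter $\gamma$ lies in a known compact convex set $\Gamma=\Gamma_1\times\dots\times\Gamma_L$.

**Assumption 1** *Each $p_l$ is four times continuously differentiable on a neighborhood of $\Gamma_l\times B$. On $\Gamma_l\times B$, we have $p_l(\gamma_l,0)=0$, $p_l<1$, and $\partial_bp_l>0$, and $p_l$ is log-concave in $b>0$. The marginal cost $\varphi_l=b+p_l/\partial_bp_l$ is at least $e$ at $b=b^{\max}$.*

**Assumption 2** *Each location has exploration bids $\bar b_{l,1},\dots,\bar b_{l,J_l}\in B$ such that, for all $\gamma_l,\gamma_l'\in\Gamma_l$,*
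$$\|\gamma_l-\gamma_l'\|\le C\max_j|p_l(\gamma_l,\bar b_{l,j})-p_l(\gamma_l',\bar b_{l,j})|.$$

The last condition in Assumption 1 says that the cap on bids does not bind, and it holds whenever $b^{\max}\ge e$. The condition $p_l(\gamma_l,0)=0$ is the analogue of the null price of Gallego and van Ryzin (1994). Feng et al. (2023) instead assume that the lowest bid wins with positive probability and that all optimal bids are interior. That combination is unsuitable for letting $T$ grow, because a lone unmet impression with a distant deadline drives the optimal bid to the boundary.

**Example 1.** On suitable parameter sets, both assumptions hold for the linear curve $\gamma b$ and the exponential curve $1-\exp(-\gamma b)$. They also hold for the logit curve conditioned on a positive competing bid. Its odds are $p/(1-p)=(\exp(\gamma_2b)-1)/(1+\exp(-\gamma_1))$, so two bids $\bar b$ and $2\bar b$ identify it.

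Suppose that an impression is worth $\lambda\in[0,e]$ to the platform. The best expected gain in one period is
$$H(\lambda;\gamma)=\sum_lq_l\max_{b\in B}p_l(\gamma_l,b)(\lambda-b).$$
Log-concavity gives $\partial_b\varphi_l\ge1$. The maximizer is therefore the stationary point $b_l^*(\lambda;\gamma)=\varphi_l^{-1}(\lambda)$, which is $C^3$ in $(\lambda,\gamma)$. With primes on $H$ denoting derivatives in $\lambda$,
$$H(0)=H'(0)=0,\qquad H'(\lambda)=\sum_lq_l\,p_l(\gamma_l,b_l^*(\lambda;\gamma)),\qquad 1/C\le H''\le C.\tag{1}$$
Thus $H'(\lambda)$ is the probability of a win in the period, and it too is $C^3$ in $(\lambda,\gamma)$.

### 2.2 Optimal Bidding Policy for the Clairvoyant Problem

The state in period $t$ is the nondecreasing vector $c=(c(\tau))_{\tau=t}^T$, where $c(\tau)$ counts the unmet impressions that are due by period $\tau$. We identify a campaign with the vector that it adds to the state. A win changes $c$ to $Sc=(c-\mathbf 1)^+$. The end of period $t$ changes $c$ to $Rc=(c(\tau)-c(t))_{\tau>t}$.

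For a parameter $\gamma$ and a product law $Q$, set $V_{T+1}=0$ and
$$\begin{aligned}W_t(c)&=e\,c(t)+V_{t+1}(Rc),&\lambda_t(c)&=W_t(c)-W_t(Sc),\\ U_t(c)&=W_t(c)-H(\lambda_t(c);\gamma),&V_t(c)&=\textstyle\sum_aQ_t(a)\,U_t(c+a).\end{aligned}\tag{2}$$
Here $V_t$, $U_t$, and $W_t$ are the optimal costs-to-go before the campaign arrives, before the bid, and after the bid. The optimal policy $\pi^{\gamma,Q}$ bids $b_l^*(\lambda_t(c);\gamma)$. It is defined in every state, including states that cannot occur under $Q$. We add the superscript $(\gamma,Q)$ to the quantities in (2) when needed.

Write $c\preceq c'$ if $c\le c'\le c+\mathbf 1$. Lemmas 1–4 are proved in Appendix A.

**Lemma 1** *If $c\preceq c'$, then $0\le U_t(c')-U_t(c)\le e$ and $0\le\lambda_t(c)\le\lambda_t(c')\le e$.*

The next lemma concerns a policy that faces campaigns it did not anticipate. Let $\tilde W_t(c;\xi)$ be the expected remaining cost of $\pi^{\gamma,Q}$ from the post-bid state $c$ in period $t$, when the parameter is $\gamma$ and the later campaigns are fixed to be $\xi_{t+1},\dots,\xi_T$. A state is *reachable* if it can occur under $P$ and some policy.

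**Lemma 2** *Let $Q$ be any product law, let $\xi$ lie in the support of $P$, and let $c$ be reachable. Then*
$$|\tilde W_t(c;\xi)-\tilde W_t(Sc;\xi)|\le e\,(1+m(\xi)+m(Q)).$$
*If $P$ is ordered, the right side can be replaced by $e$.*

Let $|c|$ be the number of distinct end times among the unmet impressions in $c$.

**Lemma 3** *For every reachable $c$ and all $\gamma,\hat\gamma\in\Gamma$,*
$$|\lambda_t^{\gamma,P}(c)-\lambda_t^{\hat\gamma,P}(c)|\le C\,(1+m(P)+|c|)\,\|\gamma-\hat\gamma\|.$$
*If $P$ is ordered, the right side can be replaced by $C\|\gamma-\hat\gamma\|$.*

**Regret:** We define $\text{Regret}(\pi,I;\gamma,P)$ as the expected cost of $\pi$ over $I$ seasons minus $I\,V_1^{\gamma,P}(0)$.

### 2.3 The Regret Under Any Bidding Policy

Consider a policy that bids $b_{t,l}$ in the pre-bid state $c_t$, and let $\lambda_t=\lambda_t^{\gamma,P}(c_t)$. Telescoping (2) along its trajectory shows that its regret in one season equals
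$$\mathbb E\sum_{t=1}^T\Big[H(\lambda_t;\gamma)-\sum_lq_l\,p_l(\gamma_l,b_{t,l})(\lambda_t-b_{t,l})\Big].\tag{3}$$
We use two bounds on the bracket.

- It lies between $0$ and $C\sum_lq_l(b_{t,l}-b_l^*(\lambda_t;\gamma))^2$, because $b_l^*$ is a stationary point. This is the counterpart of Lemma 2 in Feng et al. (2023).
- If $b_{t,l}=b_l^*(\lambda;\gamma)$ for all $l$, it equals $H(\lambda_t)-H(\lambda)-H'(\lambda)(\lambda_t-\lambda)$. By (1), this is at least $(\lambda_t-\lambda)^2/C$.

## 3 Analysis of the Demand Side

This section treats a general dynamic program with finite state sets and a fixed initial state $x_1$. In period $t$, the decision maker is in state $x$ and observes an input $\xi_t=a$. She chooses $y$ from a compact convex set $Y_t(a)$ in a Euclidean space and pays $\ell_t(x,a,y)$. The next state is drawn from $K_t(\cdot\mid x,a,y)$.

The inputs are independent, with finitely supported laws $P_t$. We assume that $K_t$ is affine in $y$, and that $\ell_t$ is continuous and $\mu$-strongly convex in $y$.

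For a product law $Q$, let $\pi^Q$ be the optimal policy, computed by backward induction for all states and inputs, and let $V^Q$ be its optimal cost. Let $\tilde V_t^Q(x;\xi)$ be the cost-to-go of $\pi^Q$ when the inputs are fixed to be $\xi$, and put
$$F_t^Q(x,y;\xi)=\ell_t(x,\xi_t,y)+\sum_{x'}K_t(x'\mid x,\xi_t,y)\,\tilde V^Q_{t+1}(x';\xi).$$
Let $G(Q,\xi)$ be the largest Lipschitz constant of $y\mapsto F_t^Q(x,y;\xi)$ over all $t$ and $x$.

Given $n$ independent input paths, let $\hat P^n$ be the product of the $T$ empirical marginals. Define the *excess cost* and the *optimistic bias* by
$$r_n=\mathbb E\big[\text{cost of }\pi^{\hat P^n}\text{ under }P\big]-V^P,\qquad\beta_n=V^P-\mathbb E\,V^{\hat P^n}.$$

**Theorem 1** *Suppose that $\mathbb E\,G(\hat P^n,\xi)^2\le G^2$ for all $n\ge1$, where $\xi\sim P$ is independent of $\hat P^n$. Let $D=2TG^2/\mu$. Then, for all $n\ge1$,*
$$0\le\beta_n\le\frac{2D}n\qquad\text{and}\qquad\sum_{k\ge n}r_k^2\le\frac{2D^2}n.$$
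*In particular, the sum of $r_k$ over any $n$ distinct sample sizes $k\ge n$ is at most $\sqrt2D$.*

**Proof of Theorem 1:** Clearly $r_n\ge0$. Independence across periods gives $\mathbb E\hat P^n=P$. Evaluating $\pi^P$ under $\hat P^n$ therefore shows that $\beta_n\ge0$.

Draw $n+1$ paths and call the last one $\xi$. Let $P^+$ be the empirical product law of all the paths, and let $P^-$ be that of the first $n$. We use two descriptions of $\xi$.

(a) The path $\xi$ has law $P$ and is independent of $P^-$.

(b) Conditional on $P^+$, the coordinates $\xi_t$ are independent with laws $P_t^+$. Moreover, $P_t^-=((n+1)P_t^+-\delta_{\xi_t})/n$ is a function of $\xi_t$ with conditional mean $P_t^+$.

Description (b) holds because observations are exchangeable within each period and independent across periods.

Run $\pi^{P^+}$ on $\xi$, producing states $x_t$ and actions $y_t$. By (b), its expected cost is $\mathbb EV^{P^+}$. Let $y_t^-$ be the action that $\pi^{P^-}$ would choose at $(x_t,\xi_t)$, and set
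$$\Delta=\mathbb E\sum_{t=1}^T\|y_t-y_t^-\|^2.$$

*Step 1: $\Delta$ controls the excess cost and the bias.* By (a), $\mathbb E\,\tilde V_1^{P^-}(x_1;\xi)=V^P+r_n$. Telescoping $\tilde V^{P^-}$ along the trajectory $(x_t)$ and applying the Cauchy–Schwarz inequality gives
$$r_n+\beta_{n+1}=\mathbb E\sum_{t}\big[F_t^{P^-}(x_t,y_t^-;\xi)-F_t^{P^-}(x_t,y_t;\xi)\big]\le G\sqrt{T\Delta}.\tag{4}$$

*Step 2: The decrease in the bias controls $\Delta$.* Let $V_t^-(x)$ and $U_t^-(x,a)$ be the optimal costs-to-go under $P^-$ before and after the input is seen, so that $V_t^-(x)=\sum_aP_t^-(a)U_t^-(x,a)$. The action $y_t^-$ minimizes a $\mu$-strongly convex function whose minimum is $U_t^-(x_t,\xi_t)$. Hence
$$\mathbb E\big[\ell_t(x_t,\xi_t,y_t)+V^-_{t+1}(x_{t+1})\big]\ge\mathbb E\,U_t^-(x_t,\xi_t)+\frac\mu2\,\mathbb E\|y_t-y_t^-\|^2.\tag{5}$$

Condition on $P^+$. The state $x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$ and the transition noise. The function $U_t^-$ depends only on $\xi_{t+1},\dots,\xi_T$. By (b), the pair $(\xi_t,P_t^-)$ is independent of $(x_t,U_t^-)$, and so
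$$\mathbb E\,U_t^-(x_t,\xi_t)=\mathbb E\sum_aP_t^+(a)\,U_t^-(x_t,a)=\mathbb E\,V_t^-(x_t).$$
Substituting this into (5) and summing over $t$ gives
$$\frac\mu2\Delta\le\mathbb EV^{P^+}-\mathbb EV^{P^-}=\beta_n-\beta_{n+1}.\tag{6}$$

*Step 3: The recursion.* Together, (4) and (6) give
$$(r_n+\beta_{n+1})^2\le D\,(\beta_n-\beta_{n+1}).\tag{7}$$

To start the recursion, let $Q=\hat P^1$ be independent of $\xi$. Then $\beta_1\le\mathbb E[\tilde V_1^Q(x_1;\xi)-V^{\delta_\xi}]$. Telescope this difference as in (4), along the trajectory of $\pi^{\delta_\xi}$. A function that is $g$-Lipschitz and $\mu$-strongly convex exceeds its minimum by at most $2g^2/\mu$. Therefore $\beta_1\le D$.

By (7), $\beta_{n+1}+\beta_{n+1}^2/D\le\beta_n$. The function $z+z^2/D$ is increasing for $z\ge0$, and at $z=2D/(n+1)$ it equals $2D(n+3)/(n+1)^2\ge2D/n$. Induction now gives $\beta_n\le2D/n$. Summing (7) gives $\sum_{k\ge n}r_k^2\le D\beta_n$, and the last claim follows from the Cauchy–Schwarz inequality. ■

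We now return to the platform. Let $r_k(\gamma)$ be the expected one-season regret of $\pi^{\gamma,\hat P^k}$ when the true model is $(\gamma,P)$.

**Corollary 1** *Under Assumption 1, for every $\gamma\in\Gamma$, the sum of $r_k(\gamma)$ over any $n$ distinct sample sizes $k\ge n$ is at most $C(1+\kappa(P))^2T$.*

**Proof of Corollary 1:** Take the states to be the reachable states before the campaign arrives. Take the action to be the vector of win probabilities $y_l\in[0,p_l(\gamma_l,b^{\max})]$, with norm $\|y\|^2=\sum_lq_ly_l^2$. The transition and the expected penalty are affine in $y$.

The expected payment is $\sum_lq_lf_l(y_l)$, where $f_l(y)=y\,p_l^{-1}(y)$. We have $0\le f_l'=\varphi_l\le C$ and $f_l''=\partial_b\varphi_l/\partial_bp_l\ge1/C$, so we can take $\mu=1/C$. For the pre-bid state $c=x+\xi_t$,
$$F_t^Q(x,y;\xi)=\tilde W_t(c;\xi)+\sum_lq_l\Big(f_l(y_l)-y_l\big[\tilde W_t(c;\xi)-\tilde W_t(Sc;\xi)\big]\Big).$$
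By Lemma 2, $G(Q,\xi)\le C$ if $P$ is ordered, and $G(Q,\xi)\le C(1+m(\xi)+m(Q))$ in general. Since $m(\xi)$ is a sum of independent indicators,
$$\mathbb E\,m(\hat P^k)^2\le\mathbb E\,m(\xi)^2\le m(P)+m(P)^2.\tag{8}$$
Theorem 1 therefore applies with $G=C(1+\kappa(P))$. ■

**Remark 1 (Seasons of History Needed):** Suppose that the win curves are known, $P$ is ordered, and $2n$ seasons are on record. Choose $k$ uniformly from $\{n,\dots,2n-1\}$ and use $\pi^{\gamma,\hat P^k}$. The expected loss per period is then at most $C/n$, for every $T$. ■

## 4 Analysis of Learning on Both Sides

### 4.1 Bidding and Allocation Policy

**Policy** EmpBid

**Input:** The exploration bids, and a constant $K>0$ specified below.

**Bidding:** The policy runs in cycles $s=0,1,2,\dots$, each made up of whole seasons.

- *Exploration Phase of Cycle $s$:* Add exploration seasons until their total number, over all cycles so far, is
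$$k_s=\big\lceil K(s+2)+\sqrt{2^s/T}\,\big\rceil.$$
In these seasons, bid $\bar b_{l,j}$ for an impression from location $l$, with $j$ drawn uniformly, whatever the state. Let $\bar Z_{l,j}$ be $J_l/q_l$ times the fraction of all exploration periods in which bid $j$ won at location $l$. Choose $\hat\gamma(s)\in\Gamma$ to minimize $\max_{l,j}|p_l(\gamma_l,\bar b_{l,j})-\bar Z_{l,j}|$.

- *Exploitation Phase of Cycle $s$:* This phase lasts $2^s$ seasons. In each of them, use $\pi^{\hat\gamma(s),\hat P^n}$, where $\hat P^n$ is the empirical product law of the campaigns in all $n$ earlier seasons.

**Allocation:** FEFS.

**Lemma 4** *There are constants $C_0,C_1>0$ with the following properties.*

*(i) $\mathbb E\exp\big(k_sT\|\hat\gamma(s)-\gamma\|^2/C_0\big)\le2$.*

*(ii) Fix a policy for one season, and let $\Lambda$ be the likelihood ratio of the season's history under $\gamma$ relative to $\hat\gamma$. For every $v\ge1$,*
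$$(\mathbb E_{\hat\gamma}\Lambda^v)^{1/v}\le\exp\big(C_1vT\|\hat\gamma-\gamma\|^2\big).$$

We set $K=C_0C_1$. The policy does not need to know $I$, $m(P)$, or whether $P$ is ordered.

### 4.2 Upper Bound on the Regret Under EmpBid

**Theorem 2** *Under Assumptions 1 and 2, for all $I,T\ge1$, all $\gamma\in\Gamma$, and all product laws $P$,*
$$\text{Regret}(\text{EmpBid},I;\gamma,P)\le C\,(1+\kappa(P))^2\Big(\sqrt{IT}+T\log(I+1)\Big).$$

**Proof of Theorem 2:** Write $\kappa=\kappa(P)$. Only cycles with $2^s\le I$ begin within $I$ seasons. Each season's regret is nonnegative, so we may assume that the last of these cycles is completed. An exploration season has regret at most $(b^{\max}+e)T$. By the choice of $k_s$, exploration contributes at most $C(\sqrt{IT}+T\log(I+1))$ in total.

Now fix a cycle $s$ and condition on $\hat\gamma=\hat\gamma(s)$. This estimate is independent of all the campaigns, because exploration bids ignore the state. Let $\varepsilon=\|\hat\gamma-\gamma\|$. For the exploitation season that uses $\hat P^n$, define
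$$Z_n=\frac1{e^2T}\sum_{t=1}^T\big(\lambda_t^{\hat\gamma,\hat P^n}(c_t)-\lambda_t^{\hat\gamma,P}(c_t)\big)^2\in[0,1].$$
The bid placed in period $t$ differs from the clairvoyant bid by at most
$$C\Big(\varepsilon+\big|\lambda_t^{\hat\gamma,\hat P^n}(c_t)-\lambda_t^{\hat\gamma,P}(c_t)\big|+\big|\lambda_t^{\hat\gamma,P}(c_t)-\lambda_t^{\gamma,P}(c_t)\big|\Big).$$
We have $|c_t|\le m(\xi)$. By (3), Lemma 3, and (8), the season's regret is therefore at most
$$C(1+\kappa)^2T\varepsilon^2+CT\,\mathbb E_\gamma Z_n.\tag{9}$$
Here $\mathbb E_\gamma$ averages over $\hat P^n$ and over the season, with auction outcomes governed by $\gamma$.

We first bound $Z_n$ as if $\hat\gamma$ governed the season's auctions. The second bound after (3) gives $T\,\mathbb E_{\hat\gamma}Z_n\le C\,r_n(\hat\gamma)$. The cycle uses $2^s$ distinct sample sizes, each at least $2^s$. Corollary 1 thus gives
$$\sum_n\mathbb E_{\hat\gamma}Z_n\le C(1+\kappa)^2.$$

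Next we change measure, taking $v=s+2$. Hölder's inequality, Lemma 4(ii), and $0\le Z_n\le1$ give
$$\mathbb E_\gamma Z_n\le\exp(C_1vT\varepsilon^2)\,(\mathbb E_{\hat\gamma}Z_n)^{1-1/v}.$$
Summing over the $2^s$ seasons, and using concavity and $2^{s/v}\le2$,
$$\sum_n\mathbb E_\gamma Z_n\le\exp(C_1vT\varepsilon^2)\,2^{s/v}\Big(\sum_n\mathbb E_{\hat\gamma}Z_n\Big)^{1-1/v}\le C(1+\kappa)^2\exp(C_1vT\varepsilon^2).$$

Finally, we average over $\hat\gamma$. Since $k_s\ge C_0C_1v$, Lemma 4(i) gives $\mathbb E\exp(C_1vT\varepsilon^2)\le2$. With Jensen's inequality, it also gives $T\,\mathbb E\varepsilon^2\le C/k_s\le C\sqrt{T/2^s}$. By (9), the exploitation phase of cycle $s$ has regret at most
$$C(1+\kappa)^2\big(\sqrt{2^sT}+T\big).$$
Summing over $s\le\log_2I$ completes the proof. ■

### 4.3 Lower Bounds on the Regret Under Any Policy

**Theorem 3** *Let $L=1$, $q_1=1$, $e=1$, $B=[0,1]$, $\Gamma=[-1/8,1/8]$, and*
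$$p(\gamma,b)=b\big(\tfrac12+\gamma(b-\tfrac12)\big).$$
*Assumptions 1 and 2 hold. There is an absolute constant $c_0>0$ such that the following statements hold for every $I\ge1$ and every policy, possibly randomized.*

*(i) For every $T\ge1$, there is a known campaign law under which the regret is at least $c_0\sqrt{IT}$ for some $\gamma\in\Gamma$.*

*(ii) For every $T\ge2$, even if $\gamma=0$ is known, the regret is at least $c_0T\log(I+1)$ for some campaign law.*

*In both statements, the law is ordered and has at most two campaigns per season.*

For $T=1$, the bound in (i) already dominates $\log(I+1)$ up to a constant. Theorems 2 and 3 therefore show that the minimax regret for this family is $\Theta(\sqrt{IT}+T\log(I+1))$, uniformly in $I$ and $T$. This holds over all ordered laws, and also over all laws with $m(P)\le\bar m$ for any fixed $\bar m\ge2$.

Part (i) adapts the argument of Broder and Rusmevichientong (2012) and Feng et al. (2023). The intuition for part (ii) is that a large campaign may arrive partway through the season, with unknown probability $\theta$. Until then, the platform must decide how quickly to serve its current campaign, and every one of these $\Theta(T)$ optimal bids depends on $\theta$. Each season supplies only one observation of whether the large campaign arrives. The loss in season $i$ is thus of order $T/i$. Appendix B contains the proof.

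**Remark 2 (Independence Is Needed):** If campaigns within a season may be dependent, the worst-case regret is $\Omega(IT)$ for $T\ge3$, even with three ordered campaigns per season. The construction is at the end of Appendix B. ■

## 5 Concluding Remarks

A mobile-promotion platform does not need a parametric model of its campaign arrivals. Solving its dynamic program with the observed frequencies costs only $\mathcal O(T\log(I+1))$ for ordered campaigns, and no policy does better in the worst case.

Our results leave three questions open. First, for unordered campaigns, we do not know whether any dependence on $m(P)$ is necessary, so the rate is not settled when their number grows with $T$. Second, we assume a common penalty and no location targeting, and our proof of Lemma 2 uses both assumptions. Third, our guarantees are statistical: like the policy of Feng et al. (2023), EmpBid solves a dynamic program whose state space can be exponentially large.

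## Appendix A Proofs of Lemmas 1 Through 4

**Proof of Lemma 1:** Call a function $f$ on states *regular* if it is nondecreasing, satisfies $f(c+\mathbf 1)\le f(c)+e$, and satisfies
$$f(c)+f(c')\ge f(\lceil z\rceil)+f(\lfloor z\rfloor),\qquad z=(c+c')/2,\tag{A-1}$$
for all $c,c'$. Adding a fixed campaign to the argument preserves regularity, and so does taking expectations. We show by backward induction that $W_t$, $U_t$, and $V_t$ are regular. The function $V_{T+1}=0$ is regular. Suppose that $V_{t+1}$ is.

*The function $W_t$.* Clearly $W_t(c+\mathbf 1)=W_t(c)+e$. If $c\le c'$ and $k=c'(t)-c(t)$, then $Rc\le Rc'+k\mathbf 1$. Hence $V_{t+1}(Rc)\le V_{t+1}(Rc')+ke$, and so $W_t(c)\le W_t(c')$.

For (A-1), the pair $(R\lceil z\rceil,R\lfloor z\rfloor)$ equals $(\lceil Rz\rceil,\lfloor Rz\rfloor)$ if $z(t)$ is an integer, and $(\lfloor Rz\rfloor,\lceil Rz\rceil)$ otherwise. The term $e\,c(t)$ satisfies (A-1) with equality. Thus $W_t$ is regular. Since $Sc\preceq c$, it follows that $0\le\lambda_t\le e$.

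Extend $W_t$ to all nondecreasing integer vectors by $\bar W(c)=W_t(c^+)$. Monotonicity of $W_t$ and the inequality $z^+\le(c^++c'^+)/2$ show that $\bar W$ is regular.

*The functions $U_t$ and $V_t$.* Let $X\in[0,e]$ have distribution function $H'$ on $[0,e)$. Then $H(\lambda)=\mathbb E(\lambda-X)^+$ on $[0,e]$, and hence
$$U_t(c)=\mathbb E\min\{\bar W(c),\,X+\bar W(c-\mathbf 1)\}.$$
For fixed $X$, the minimum inherits the first two properties. It also satisfies (A-1) when the same branch is minimal at $c$ and at $c'$. When different branches are minimal, (A-1) follows from
$$\bar W(c-\mathbf 1)+\bar W(c')\ge\bar W(\lfloor z\rfloor)+\bar W(\lceil z\rceil-\mathbf 1),$$
which is (A-1) for $\bar W$ at the pair $(c-\mathbf 1,c')$. So $U_t$ is regular, and then so is $V_t$.

Now let $c\preceq c'$. Regularity gives $0\le U_t(c')-U_t(c)\le e$. The midpoint of $c'$ and $c-\mathbf 1$ rounds up to $c$ and down to $c'-\mathbf 1$. By (A-1), $W_t(c')+W_t(Sc)\ge W_t(c)+W_t(Sc')$, which says that $\lambda_t(c')\ge\lambda_t(c)$. ■

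**A coupling.** The next two proofs run two copies of $\pi^{\gamma,Q}$ under the parameter $\gamma$, with the same campaigns. The primed copy starts from the post-bid state $c$ in period $t$, and the unprimed copy starts from $Sc$. In period $u>t$, let $c_u,c_u'$ be the pre-bid states, and write
$$\lambda_u=\lambda_u(c_u),\qquad\lambda_u'=\lambda_u(c'_u),\qquad y_u=H'(\lambda_u),\qquad y_u'=H'(\lambda_u').$$
Each copy wins if a common uniform random variable falls below its win probability. The coupling has two properties.

**(P1)** *The two states are always comparable under $\preceq$.* Suppose that $c_u\preceq c_u'$. By Lemma 1, only the primed copy can win alone. This has probability $y_u'-y_u$ and reverses the order, since $Sc_u'\preceq c_u$. A joint win, a joint loss, or a campaign arrival preserves the order. The end of a period preserves it if the copies pay the same penalty, and reverses it otherwise. The case $c'_u\preceq c_u$ is symmetric.

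**(P2)** *If $P$ is ordered, $c$ is reachable, and the campaigns lie in the support of $P$, then $c_u=Sc_u'$ until the copies merge.* Consider a pair $(Sx,x)$ with $x\ne0$. A new campaign $a$ ends no earlier than every impression in $x$, so $Sx+a=S(x+a)$. Joint wins and joint losses also preserve the form of the pair. A lone win merges the copies. At the end of period $u$, the form is preserved if $x(u)=0$. Otherwise the copies merge, and the primed copy pays an extra $e$.

The copies merge only once. In the setting of (P2), we therefore have $y'_u\ge y_u$ and
$$\mathbb E\sum_{u>t}(y_u'-y_u)+\Pr(\text{the copies merge through a penalty})\le1.\tag{A-2}$$

**Proof of Lemma 2:** Use the coupling with the campaigns fixed at $\xi$.

Suppose first that $P$ is ordered. The expected payment in a period is $\lambda H'(\lambda)-H(\lambda)$, whose derivative $\lambda H''(\lambda)$ lies between $0$ and $eH''(\lambda)$. The primed copy's expected payment thus exceeds the other's by an amount in $[0,e(y_u'-y_u)]$. The bound $e$ follows from (A-2).

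In general, let $x_u,x_u'$ be the states just before the arrival in period $u$. Telescoping (2) gives
$$\tilde W_t(c;\xi)=W_t(c)+\mathbb E\sum_{u>t}\Big[U_u(x_u'+\xi_u)-\sum_aQ_u(a)\,U_u(x_u'+a)\Big],$$
and the same identity holds for $Sc$ with $x_u$ in place of $x'_u$. By (P1) and Lemma 1, the function $a\mapsto U_u(x_u'+a)-U_u(x_u+a)$ takes values in an interval of length $e$. Its value at $\xi_u$ therefore differs from its $Q_u$-mean by at most $e(\mathbb 1\{\xi_u\ne0\}+Q_u(a\ne0))$. Subtracting the two identities and using $0\le\lambda_t(c)\le e$ proves the claim. ■

**Proof of Lemma 3:** Since $\Gamma$ is convex, it suffices to bound the derivative of $\lambda_t(c)$ along a unit-speed segment in $\Gamma$. Denote this derivative by a dot. Let $\Psi=\dot H$ and $\psi=\Psi'/H''$. By (1), $\psi$ and its first two derivatives in $\lambda$ are bounded by $C$.

Differentiating (2) gives
$$\dot U_u(c)=(1-y)\dot W_u(c)+y\,\dot W_u(Sc)-\Psi(\lambda_u(c)),\qquad y=H'(\lambda_u(c)).$$
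Hence, in the coupling with $Q=P$ and with campaigns drawn from $P$,
$$\dot\lambda_t(c)=-\mathbb E\sum_{u>t}\big[\Psi(\lambda_u')-\Psi(\lambda_u)\big],\qquad\Psi(\lambda_u')-\Psi(\lambda_u)=\int_{\lambda_u}^{\lambda_u'}\psi H''.\tag{A-3}$$
If $P$ is ordered, each summand is at most $C(y_u'-y_u)$ in absolute value, and (A-2) finishes the proof.

In general, the order of the copies can reverse many times. We show that the resulting terms nearly cancel.

Call period $u>t$ *quiet* if no campaign arrives in it and neither copy paid a penalty at the end of period $u-1$. Let
$$z_u=P_u(a\ne0)+\mathbb 1\{u\text{ is not quiet}\}.$$
Penalties occur only at the end times in $c$ or at the end times of later campaigns. Therefore $\mathbb E\sum_uz_u\le|c|+3m(P)$.

For the unprimed copy, let $d_u$ indicate a win in period $u$, and let $g_u=\lambda_u(c_u)-\lambda_u(Sc_u)\ge0$. For $u\ge t$, let $\nu_u$ be the value of $\lambda_u(\cdot)$ at the post-bid state, so that $\nu_u=\lambda_u-d_ug_u$ for $u>t$. In a quiet period, (2) and Lemma 1 give
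$$\nu_{u-1}=V_u(c_u)-V_u(Sc_u)=U_u(c_u)-U_u(Sc_u)+\mathcal O(z_u).$$
In any other period, $z_u\ge1$. Consequently, in every period,
$$\nu_u-\nu_{u-1}=H(\lambda_u)-H(\lambda_u-g_u)-d_ug_u+\mathcal O(z_u).\tag{A-4}$$

Let $\mathbb E_u$ denote expectation conditional on everything before the bid in period $u$. Since $\mathbb E_ud_u=H'(\lambda_u)$, (1) and (A-4) imply
$$-C(g_u^2+z_u)\le\mathbb E_u[\nu_u-\nu_{u-1}]\le-g_u^2/C+Cz_u.\tag{A-5}$$
Summing over $u$ and using $0\le\nu_u\le e$ gives $\mathbb E\sum_ug_u^2\le C(1+\mathbb E\sum_uz_u)$. The same bound holds for the corresponding quantity $g_u'$ of the primed copy. With $h_u=g_u+g_u'$, we obtain
$$\mathbb E\sum_{u>t}(h_u^2+z_u)\le C\,(1+m(P)+|c|).\tag{A-6}$$
Also, $|\lambda_u'-\lambda_u|\le h_u$. Indeed, if $c_u\preceq c_u'$, then $Sc_u'\preceq c_u\preceq c_u'$ and Lemma 1 applies. The other case is symmetric.

Let $\sigma_u\in\{0,1\}$ record the order of the copies after the bid in period $u$. It starts from $\sigma_t=1$ and switches at each reversal described in (P1). In a quiet period,
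$$\mathbb E_u[\sigma_u-\sigma_{u-1}]=-(y_u'-y_u),\qquad\mathbb E_u|\sigma_u-\sigma_{u-1}|\le Ch_u.$$
By (A-4), $|\psi(\nu_u)-\psi(\nu_{u-1})|\le C(h_u+z_u)$. By (A-4), (A-5), and Taylor's theorem, the conditional mean of $\psi(\nu_u)-\psi(\nu_{u-1})$ is $\mathcal O(h_u^2+z_u)$. Expanding the product now gives
$$\mathbb E_u\big[\sigma_u\psi(\nu_u)-\sigma_{u-1}\psi(\nu_{u-1})\big]=-\psi(\nu_{u-1})(y_u'-y_u)+\mathcal O(h_u^2+z_u).\tag{A-7}$$
This also holds, trivially, when $u$ is not quiet.

Finally, (A-4) gives $|\lambda_u-\nu_{u-1}|\le C(h_u+z_u)$, so the integral in (A-3) satisfies
$$\Psi(\lambda_u')-\Psi(\lambda_u)=\psi(\nu_{u-1})(y_u'-y_u)+\mathcal O(h_u^2+z_u).$$
Add this to (A-7), take expectations, and sum over $u$. The terms $\sigma_u\psi(\nu_u)$ are bounded and telescope. The claim follows from (A-3) and (A-6). ■

**Proof of Lemma 4:** (i) Each $\bar Z_{l,j}$ is an average of $k_sT$ independent bounded variables with mean $p_l(\gamma_l,\bar b_{l,j})$. Assumption 2 and the choice of $\hat\gamma(s)$ give
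$$\|\hat\gamma(s)-\gamma\|\le C\max_{l,j}|\bar Z_{l,j}-\mathbb E\bar Z_{l,j}|.$$
By Hoeffding's inequality, $\Pr(k_sT\|\hat\gamma(s)-\gamma\|^2>x)\le C\exp(-x/C)$. Integrating this tail proves (i) for a large enough $C_0$.

(ii) The functions $p_l(\gamma_l,b)/b=\int_0^1\partial_bp_l(\gamma_l,xb)\,dx$ and $1-p_l(\gamma_l,b)$ are bounded away from zero and Lipschitz in $\gamma_l$. Each period therefore contributes to $\log\Lambda$ a term $X$ with $|X|\le C\|\hat\gamma-\gamma\|$, and $X=0$ if no positive bid is placed. Under $\hat\gamma$, the conditional mean of $X$ is nonpositive by Jensen's inequality. Hoeffding's lemma bounds the conditional mean of $\exp(vX)$ by $\exp(C_1v^2\|\hat\gamma-\gamma\|^2)$. Multiplying over the $T$ periods proves (ii). ■

## Appendix B Proof of Theorem 3

For $b>0$, the curve $p$ is a product of positive affine functions of $b$, so it is log-concave. Also, $\partial_bp\ge5/16$, $p\le9/16$, and $b^{\max}=e$. Thus Assumption 1 holds. Assumption 2 holds with the single bid $\bar b=1$.

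**Part (i).** In each season, one campaign arrives in period 1 with target $T$ and end time $T$. Every impression is then worth $1$. With $z=b-1/2$, the expected gain from bidding $b$ is
$$\rho_\gamma(z)=\big(\tfrac14-z^2\big)\big(\tfrac12+\gamma z\big).$$
Let $\eta=(IT)^{-1/4}/8$, and let $\mathcal R_0$ and $\mathcal R_\eta$ be the regrets under $\gamma=0$ and $\gamma=\eta$.

Under $\gamma=0$, the loss in a period is $z^2/2$, which exceeds $\eta^2/512$ if $|z|>\eta/16$. Under $\gamma=\eta$, we have $\rho_\eta(\eta/4)\ge1/8+\eta^2/33$, whereas $\rho_\eta(z)\le1/8+\eta^2/64$ if $|z|\le\eta/16$. The loss then also exceeds $\eta^2/512$.

For a bid $b>0$, the Kullback–Leibler divergence between the outcomes under $0$ and under $\eta$ is at most
$$\frac{(p(0,b)-p(\eta,b))^2}{p(\eta,b)(1-p(\eta,b))}\le6\eta^2z^2.$$
For $b=0$ it is zero. By the chain rule, the divergence between the laws of the whole history is at most $12\eta^2\mathcal R_0$. If $\mathcal R_0\ge\sqrt{IT}$, we are done. Otherwise, this divergence is less than $1$.

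For any event $A$ and laws $\mathbb P,\mathbb P'$, we have $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$ (Tsybakov 2009, Chapter 2). Applying this to the event $\{|z|>\eta/16\}$ in each of the $IT$ periods gives
$$\mathcal R_0+\mathcal R_\eta\ge IT\cdot\frac{\eta^2}{512}\cdot\frac{\exp(-1)}2.$$
The right side is a constant multiple of $\sqrt{IT}$.

**Part (ii).** Here $p(b)=b/2$ and $H(\lambda)=\lambda^2/8$. The bracket in (3) equals $(b-\lambda_t/2)^2/2$.

Let $w=\lceil T/16\rceil$. A campaign with target $w$ arrives in period 1. With probability $\theta$, a campaign with target $T$ arrives in period $w+1$. Both end in period $T$, so the state is the number $k$ of unmet impressions. When no campaign can arrive in period $t+1$, (2) gives, for $k\ge1$,
$$\lambda_t(k)=\lambda_{t+1}(k)-\tfrac18\lambda_{t+1}(k)^2+\tfrac18\lambda_{t+1}(k-1)^2,\tag{A-8}$$
with $\lambda_t(0)=0$ and $\lambda_T(k)=1$.

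*Step 1: Neighboring states have similar values of $\lambda$.* This step is a discrete form of Oleinik's one-sided estimate for conservation laws. Let $g_t(k)=\lambda_t(k)-\lambda_t(k-1)\ge0$, with $g_t(0)=0$. With $\alpha=\lambda_{t+1}(k-1)/4$, (A-8) gives
$$g_t(k)\le(1-\alpha)\,g_{t+1}(k)-\tfrac18g_{t+1}(k)^2+\alpha\,g_{t+1}(k-1).\tag{A-9}$$
The right side increases in both gaps on $[0,1]$. If both are at most $g\le1$, then $g_t(k)\le g-g^2/8\le(1/g+1/8)^{-1}$.

Let $\lambda^\circ$ be the function $\lambda_w$ when $\theta=0$. It results from $T-w$ applications of (A-8), so its gaps are at most $\delta=8/(T-w+8)$. Our choice of $w$ gives $w\delta\le8/9$. Hence $\lambda^\circ(k)\le8/9$ for $k\le w$.

*Step 2: The early bids are sensitive to $\theta$.* If the second campaign arrives, each additional unmet impression costs exactly $1$. Therefore
$$\lambda_w(k)=\theta+(1-\theta)\lambda^\circ(k),\qquad1\le k\le w.$$
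On this range, $\partial_\theta\lambda_w\ge1/9$ and neighboring values differ by at most $\delta$.

In period $t\le w$, every policy is in a state $k\in\{w-t+1,\dots,w\}$. For these states and $t<w$, (A-8) refers only to the corresponding range in period $t+1$. By (A-9), neighboring values within each range differ by at most $\delta$. Differentiating (A-8) expresses $\partial_\theta\lambda_t(k)$ as a combination of $\partial_\theta\lambda_{t+1}(k)$ and $\partial_\theta\lambda_{t+1}(k-1)$ with nonnegative weights that sum to at least $1-\delta/4$. Thus, for all these states and all $\theta\in[0,1]$,
$$\partial_\theta\lambda_t(k)\ge\tfrac19(1-\delta/4)^w\ge\tfrac19\big(1-\tfrac29\big)>\tfrac1{12}.\tag{A-10}$$

*Step 3: Averaging over $\theta$.* Let $\theta$ be uniform on $[0,1]$. In period $t\le w$ of season $i$, the likelihood of the history depends on $\theta$ only through the $i-1$ earlier indicators of the second campaign's arrival. The expected posterior variance of $\theta$ is therefore $1/(6(i+1))$.

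The history, including the policy's own randomness, determines the state and the bid. By (A-10),
$$\mathbb E\big[\tfrac12(b-\lambda_t/2)^2\mid\text{history}\big]\ge\tfrac18\operatorname{Var}(\lambda_t\mid\text{history})\ge\tfrac1{1152}\operatorname{Var}(\theta\mid\text{history}).\tag{A-11}$$
By (3), the regret averaged over $\theta$ is at least $\frac{w}{6912}\sum_{i=1}^I\frac1{i+1}$. This is at least $c_0T\log(I+1)$ for a small enough $c_0$, and some $\theta$ has regret at least as large as the average. ■

**The construction for Remark 2.** Put one extra period before the instance of part (ii). In that period, a one-period campaign arrives with a target drawn uniformly from $\{1,\dots,2I\}$. Let the arrival of the large campaign be a fixed binary function of this target, and choose the function uniformly at random. Given the target, the clairvoyant faces the instance of part (ii) with $\theta\in\{0,1\}$.

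In each season, the target is new with probability at least $1/2$. In that case, the platform's posterior variance of $\theta$ is $1/4$. By (A-11), the expected regret is $\Omega(T)$ in every season. ■
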